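# Estimating Small Values of the Diaconis–Efron Statistic

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** The Diaconis–Efron statistic $T$ of a contingency table is the fraction of tables with the same row and column sums that have a smaller chi-squared statistic. Uniform sampling needs about $1/T$ samples to find its order of magnitude. We give a randomized algorithm that estimates $T$ within relative error $\epsilon$, for every table with $N$ observations, in time $(N^{\kappa}/\epsilon)^{O(1)}$. Here $\kappa$ is the least of $1+\sqrt{\log(1/T)}$, the number of distinct row sums, and the number of distinct column sums. In particular, the time is polynomial in $N$ and $1/\epsilon$ when the row sums take boundedly many values. We also show that a polynomial bound for all tables would give a fully polynomial approximation scheme for counting bipartite perfect matchings with a prescribed number of red edges.

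## 1. INTRODUCTION

### 1.1. The Problem

Let $r=(r_1,\dots,r_m)$ and $c=(c_1,\dots,c_n)$ be positive integer vectors with common sum $N$, where $m,n\ge2$. Write $I=I(r,c)$ for the set of nonnegative integer matrices, or *tables*, with these row and column sums. For a rational threshold $t$, put

$$\chi^2(x)=\sum_{i,j}\frac{(x_{ij}-r_ic_j/N)^2}{r_ic_j/N},\qquad S=\{x\in I:\chi^2(x)<t\},\qquad T=\frac{|S|}{|I|}.$$

We want to estimate $T$ with small *relative* error. When $t=\chi^2(X)$ for an observed table $X$, this is the statistic $T(X)$ of Diaconis and Efron [3].

### 1.2. Motivation

Morris [9] motivates the sampling of tables by the wish to compute $T(X)$. He explains that, unlike a classical $p$-value, it can be used to compare the amount of dependence in experiments of different sizes. The proposed estimate is the proportion of uniform samples that fall in $S$.

Dyer, Kannan, and Mount [4] and Morris [9] gave polynomial-time samplers for large row and column sums, and samplers for arbitrary sums are now available [11, 1]. This does not finish the statistical task. The set $S$ lies in an ellipsoid of dimension $(m-1)(n-1)$, and halving $t$ divides the volume of that ellipsoid by $2^{(m-1)(n-1)/2}$. So $T$ can easily be too small for sampling to detect. Two experiments with very different amounts of dependence then both receive the estimate zero.

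### 1.3. Results

Whether $T=0$ can be decided in polynomial time. Suppose $T>0$. Let $\kappa_0$ be the smaller of the number of distinct row sums and the number of distinct column sums, and let

$$\kappa=\min\bigl\{\kappa_0,\ 1+\sqrt{\log(1/T)}\bigr\}.$$

Our main result, Theorem 2, says that the Chernoff bound for $T$ exceeds $T$ by a factor of at most $N^{O(\kappa)}$. It holds for all dimensions, sums and thresholds, and has three consequences.

1. For every table, $T$ can be estimated within a factor $1\pm\epsilon$ in randomized time $N^{O(1+\sqrt{\log(1/T)})}\epsilon^{-O(1)}$. The best earlier general bound that we know, from uniform sampling, is proportional to $1/T$.
2. If $\kappa_0$ is bounded, the time is polynomial in $N$ and $1/\epsilon$, however small $T$ is. This covers every study with equally many subjects in each row, with arbitrary column sums and both dimensions unbounded.
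3. For every table, $\log(1/T)$ can be estimated in randomized time polynomial in $N$ with additive error $O(\kappa\log N)$. The relative error tends to zero when $\log(1/T)/\log^2N\to\infty$.

These times are measured in the sample size $N$, not in $\log N$. We do not obtain a fully polynomial randomized approximation scheme (FPRAS) for all tables. Theorem 6 shows that one, even with $N$ in unary, would give an FPRAS for bipartite perfect matchings with a prescribed number of red edges. We know of no such scheme.

The algorithm is exponential tilting, a standard form of importance sampling, applied through the counting algorithm of Chen and Liu [1]. Our contribution is the analysis, which borrows several ideas. The induction on pairs in Lemma 3 adapts an argument of Leake and Mohammadi Yekta [8], who trace it to Csikvári and Imolay [2]. Moving a defect along a path comes from Jerrum and Sinclair [6], and fixing coordinates one at a time and matching the resulting slices comes from Feder and Mihail [5]. The switches in Lemma 5 are of the kind used in [9].

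## 2. THE ALGORITHM

A *box* is a set of integer matrices defined by confining each cell $e$ to a finite interval. A *product weight* is a function $W(y)=\prod_e\omega_e(y_e)$, where each $\omega_e$ is a nonnegative log-concave sequence whose support is a finite interval.

We use the following result [1, Corollary C.21]. *If the sequences $\omega_e$ are rational and listed explicitly, then $\sum_{x\in I}W(x)$ can be estimated within a factor $1\pm\epsilon$ in randomized time polynomial in $N$, the length of the lists, and $1/\epsilon$.* Fixing an entry preserves product weights. By the usual reduction [7], we can therefore also sample from $I$ proportionally to $W$, with any inverse polynomial error in total variation.

For $\lambda\ge0$, let

$$M(\lambda)=\sum_{x\in I}e^{\lambda(t-\chi^2(x))}.$$

Clearly $M(\lambda)\ge|S|$. We seek a $\lambda$ that nearly minimizes $M$. Since it may be very large, we first rescale.

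Minimizing $\chi^2$ over $I$ is a convex cost flow problem. Solving it and its dual gives the minimum $t_0$, and convex rational functions $g_e\ge0$ on $\{0,\dots,N\}$ such that

$$\chi^2(x)=t_0+\sum_eg_e(x_e)\qquad(x\in I).$$

If $t\le t_0$, then $T=0$. Otherwise put $\Delta=t-t_0$. The box $B_0$ defined by the inequalities $g_e(x_e)<\Delta$ contains $S$.

For $a=0,1,\dots,N^2$, let $W_a$ be a rational product weight with support $B_0$ that is within a factor 2 of $\exp\bigl(a-a\sum_eg_e(x_e)/\Delta\bigr)$ there. To obtain one of polynomial length, round the successive ratios in each cell, keeping them in nonincreasing order. Put $M_a=\sum_{x\in I}W_a(x)$.

**Algorithm A.** Estimate every $M_a$ within ten percent, and choose the $a$ with the smallest estimate. Then repeat the following trial.

1. Draw $x\in I$ with probability $W_a(x)/M_a$.
2. If $x\in S$, accept it with probability $1/(2W_a(x))$. Otherwise reject it.

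**Lemma 1.** *A trial accepts with probability $|S|/(2M_a)$, and an accepted table is uniform on $S$. If the initial estimates are accurate, then $|S|/2\le M_a\le7\inf_{\lambda\ge0}M(\lambda)$.*

*Proof.* On $S$ we have $W_a\ge1/2$. Thus step 2 makes sense, $M_a\ge|S|/2$, and each element of $S$ is output with probability $1/(2M_a)$.

Since $M(\lambda)\ge e^{\lambda\Delta}$ and $M(0)=|I|\le N^N$, the infimum is attained with $\lambda\Delta\le N^2$. Rounding $\lambda\Delta$ up to an integer multiplies each term of $M$ by at most $e$. Hence $\min_aM_a\le2e\inf M$, and $2e\cdot1.1/0.9<7$. ∎

To estimate $T$, run the trials until $\lceil C/\epsilon^2\rceil$ have accepted, for a large constant $C$. By Chebyshev's inequality, the number of trials determines the acceptance probability within a factor $1\pm\epsilon/10$, with probability at least $0.99$. Multiply by an estimate of $2M_a/|I|$. If the $k$th trial is sampled with error $\epsilon/(200k^2)$, the whole run differs from the ideal one with probability less than $\epsilon/100$.

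## 3. MAIN THEOREM

It remains to bound the number of trials.

**Theorem 2.** *There is an absolute constant $C$ such that, for all $r,c,t$ with $S\ne\emptyset$,*

$$|S|\le\inf_{\lambda\ge0}M(\lambda)\le N^{C\kappa}|S|.$$

*Consequently, with probability at least $3/4$, Algorithm A estimates $T$ within a factor $1\pm\epsilon$ in time $(N^\kappa/\epsilon)^{O(1)}$.*

*Proof.* The danger is that the tilted distribution of $\chi^2$ has a gap around $t$. We first show that any such gap is filled by matrices whose row and column sums are wrong by one unit in two places. We then repair these matrices along alternating paths. A repair costs a polynomial factor for each step, so we must show that short repairs are usually available.

Let $V$ be the set of rows and columns, and let $\delta_u$ be the unit vector at $u\in V$. For an integer matrix $y$, let $\partial y\in\mathbf Z^V$ list its row sums and the negatives of its column sums. Tables have $\partial y=b$, where $b=(r,-c)$.

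For a row $i$ and a column $j$, *applying the arc* $i\to j$ adds one to $y_{ij}$, and applying $j\to i$ subtracts one. Applying a path from $u$ to $v$ therefore adds $\delta_u-\delta_v$ to $\partial y$. All paths are simple.

We will use flow decomposition. If $y$ and $y'$ lie in a box, then $y'-y$ splits into cycles and into paths from the positive to the negative coordinates of $\partial(y'-y)$. Applying any subset of these to $y$ gives a matrix in the box.

For a product weight $W$, write $Z(\beta)=\sum_{\partial y=\beta}W(y)$, and let $\mu_\beta$ be the corresponding probability distribution.

**Lemma 3.** *Fix $\beta\in\mathbf Z^V$ and $u,v\in V$, possibly equal. For $w\in V$, put $\beta_w=\beta+\delta_u-\delta_w$ and $\beta'_w=\beta+\delta_w-\delta_v$.*

*(a) For every $w$, we have $Z(\beta_w)Z(\beta'_w)\le Z(\beta_u)Z(\beta_v)$.*

*(b) Suppose $u\ne v$ and $Z(\beta_u),Z(\beta_v)>0$. There are a random matrix $x$ with law $\mu_{\beta_u}$ and a random path from $u$ to $v$ which takes $x$ to a matrix with law $\mu_{\beta_v}$. Moreover, each $y$ with $\partial y=\beta_w$ is visited, meaning obtained from $x$ by an initial segment of the path, with probability at most*

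$$\frac{W(y)Z(\beta'_w)}{Z(\beta_u)Z(\beta_v)}.$$

*Proof.* First let $W$ be the indicator of a box $B$, and use induction on $|B|$. Let $F_w$ and $F'_w$ be the sets of $y\in B$ with $\partial y=\beta_w$ and $\partial y=\beta'_w$, respectively. Note that $F'_u=F_v$.

Call an integer matrix $s$ *admissible* if $\partial s=\beta_u+\beta_v$. A superscript $s$ will denote intersection with the box $B^s=B\cap(s-B)$. For admissible $s$, the map $y\mapsto s-y$ is a bijection from $F_w^s$ to $(F'_w)^s$. Grouping the pairs in $F_w\times F'_w$ by their sum gives

$$\sum_{s\text{ admissible}}\mathbf 1_{F_w^s}=|F'_w|\,\mathbf 1_{F_w}.\tag{1}$$

The box $B^s$ is smaller than $B$ unless $s=s_0$, where $s_0$ is twice the center of $B$. For admissible $s\ne s_0$, induction gives $|F_w^s|^2\le|F_u^s|^2$. If $s_0$ is not admissible, summing $|F_w^s|\le|F_u^s|$ proves (a).

If $s_0$ is admissible, put $p=|F_w|=|F'_w|$ and $q=|F_u|=|F_v|$. Summing over $s\ne s_0$ gives $p^2-p\le q^2-q$. Hence $p\le q$, unless $p=1$ and $q=0$. In that case $w\notin\{u,v\}$, and for $y\in F_w$ the decomposition of $(s_0-y)-y$ contains a path from $w$ to $u$. Applying it to $y$ gives an element of $F_u$, a contradiction. This proves (a) for boxes.

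For (b), suppose first that $s_0$ is not admissible. Choose $s$ with probability $|F_u^s|/(|F_u||F_v|)$, and use the random matrix and path for $B^s$. By (1), both endpoints are uniform. Given $s$, a matrix in $F_w^s$ is visited with probability at most $|F_w^s|/|F_u^s|^2\le1/|F_u^s|$. By (1) again, its total probability is at most $|F'_w|/(|F_u||F_v|)$.

If $s_0$ is admissible and $q\ge2$, choose $s\ne s_0$ with probability $|F_u^s|/(q^2-q)$. The endpoints are still uniform. A matrix in $F_w$ is visited with probability at most $(p-1)/(q^2-q)$, which is at most $p/q^2$ because $p\le q$. If $q=1$, flow decomposition gives a path that takes the only element of $F_u$ to the only element of $F_v$. The required bound is then $p$, which is at least 1 whenever $F_w$ is nonempty.

Now let $W$ be general. Each sequence $z\mapsto\omega_e(z)\omega_e(s_e-z)$ is symmetric and unimodal. So we can write

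$$W(y)W(s-y)=\sum_k\alpha_{s,k}\mathbf 1_{B_{s,k}}(y),$$

with $\alpha_{s,k}\ge0$ and boxes $B_{s,k}$ centered at $s/2$. Summing over admissible $s$,

$$Z(\beta_w)Z(\beta'_w)=\sum_{s,k}\alpha_{s,k}|F_w(B_{s,k})|.$$

Part (a) follows from the inequality $p\le q$ in each box. For (b), choose $(s,k)$ with probability proportional to $\alpha_{s,k}|F_u(B_{s,k})|$, and use the path for that box. The endpoints have the required laws. The probability of visiting $y$ is at most $\sum_sW(y)W(s-y)/(Z(\beta_u)Z(\beta_v))$, which is the stated bound. ∎

Fix $\lambda>0$. Start with the weight $e^{-\lambda\chi^2(y)}$ on matrices with entries in $\{0,\dots,N+1\}$, where $\chi^2$ always uses the original $r$ and $c$. The numbers $G(u,v)=Z(b+\delta_u-\delta_v)/Z(b)$ are positive, and Lemma 3(a) gives $G(u,v)G(v,o)\le G(u,o)$ for all $u,v,o\in V$. Therefore

$$\phi_u=-\frac1{|V|}\sum_{o\in V}\log G(u,o)$$

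satisfies $G(u,v)e^{\phi_u-\phi_v}\le1$. From now on we use the product weight $W=e^{-E}$ on the same matrices, where

$$E(y)=\lambda\chi^2(y)-\phi\cdot(\partial y-b).$$

This leaves the weights of tables unchanged. Writing $Z=Z(b)$ and $\mu=\mu_b$, we have $M(\lambda)=Ze^{\lambda t}$ and

$$Z(b+\delta_u-\delta_v)\le Z\qquad\text{for all }u,v.\tag{2}$$

Let $L=\log(40N^5)$. Define a box $Q$ by allowing, in each cell, those values in $\{0,\dots,N\}$ from which no unit step to a nonnegative value lowers $E$ by more than $L$. These values form an interval, by convexity. The box has three properties.

- A unit step within $Q$ changes $E$ by at most $L$.
- Like $\phi$, the box is invariant under exchanging two rows, or two columns, with equal prescribed sums.
- We have $\mu(I\setminus Q)\le2mn\,e^{-L}$. Indeed, by (2), the tables at which a given arc lowers $E$ by more than $L$ have total weight at most $e^{-L}Z$.

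For $y\in Q$, let $D(y)$ be the directed graph of arcs whose application keeps $y$ in $Q$. For a column $j$, let $Y_j$ be the set of $y\in Q$ such that, for some $w\in V$,

$$\partial y=b+\delta_j-\delta_w\quad\text{and}\quad D(y)\text{ has a path from }w\text{ to }j.$$

Applying such a path turns $y$ into a table. Let $\ell(y)$ be the length of a shortest one.

**Lemma 4.** *Suppose $\mu(E<\tau)\le1/2\le\mu(E\le\tau)$. Then, for some column $j$, at least $Ze^{\tau-3L}$ matrices $y\in Y_j$ satisfy $|E(y)-\tau|\le L$.*

*Proof.* If $\mu(E=\tau)\ge1/4$, the tables in $Q$ with $E=\tau$ suffice. Otherwise the indicator $f$ of $\{E<\tau\}$ has mean between $1/4$ and $1/2$, so $\mathbf E|f-\mathbf Ef|\ge3/8$. Reveal the entries of a table drawn from $\mu$ in a fixed order. At some cell $e=(i,j)$, the conditional mean of $f$ changes by at least $3/(8N^2)$ in expected absolute value.

Let $\sigma$ range over the values of the earlier cells. Let $p_{\sigma,s}$ be the probability of seeing $\sigma$ and then the value $s$ at $e$, and let $f_{\sigma,s}$ be the conditional mean of $f$. The sequence $s\mapsto p_{\sigma,s}$ is log-concave by Lemma 3(a) with $u=v$, and has no internal zeros by flow decomposition. It is therefore unimodal, and the smaller of its sums over $[0,s]$ and $[s+1,N]$ is at most $Nq_{\sigma,s}$, where $q_{\sigma,s}=\min(p_{\sigma,s},p_{\sigma,s+1})$. Bound the mean absolute deviation by the mean difference of two independent copies, and telescope. This gives

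$$\frac3{8N^2}\le2N\sum_{\sigma,s}q_{\sigma,s}\,|f_{\sigma,s}-f_{\sigma,s+1}|.\tag{3}$$

Let $Z_{\sigma,s}(\cdot)$ be the partition function with these cells fixed at $(\sigma,s)$. Whenever $q_{\sigma,s}>0$, apply Lemma 3(b) to this restricted weight, with $\beta=b$, $u=j$ and $v=i$. Follow the path by the arc $i\to j$. This takes a table $x$, distributed as $\mu$ given $(\sigma,s)$, to a table $x'$, distributed as $\mu$ given $(\sigma,s+1)$.

Add the laws of these routes with coefficients $q_{\sigma,s}$, and call the resulting measure $\nu$. Its marginals on $x$ and on $x'$ are both at most $\mu$. By (3), the routes with $f(x)\ne f(x')$ have mass at least $3/(16N^3)$.

A matrix $y$ visited before the last arc determines $\sigma$, $s$ and the vertex $w$ with $\partial y=b+\delta_j-\delta_w$. By Lemma 3(b), the routes visiting it have mass at most

$$\frac{W(y)}Z\,\rho_{\sigma,s}(w),\qquad\rho_{\sigma,s}(w)=\frac{Z_{\sigma,s}(b+\delta_w-\delta_i)}{Z_{\sigma,s}(b+\delta_j-\delta_i)}=\frac{Z_{\sigma,s+1}(b+\delta_w-\delta_j)}{Z_{\sigma,s+1}(b)}.\tag{4}$$

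The last equality comes from adding one to cell $e$. By (2), $\sum_{\sigma,s}q_{\sigma,s}\rho_{\sigma,s}(w)\le1$ for each $w$.

Discard the routes for which $\rho_{\sigma,s}(w)>e^L$ for some $w$, and those for which $x$ or $x'$ is outside $Q$. Their mass is at most $(m+n+4mn)e^{-L}\le1/(8N^3)$. Thus routes with $f(x)\ne f(x')$ of mass at least $1/(16N^3)$ remain.

On such a route, every entry of every visited matrix agrees with $x$ or with $x'$. So the matrix lies in $Q$, and retracing the route shows that it lies in $Y_j$. Since $E$ passes $\tau$ in steps of at most $L$, some matrix visited before the last arc has $|E(y)-\tau|\le L$. By (4), each such matrix accounts for mass at most $e^{2L-\tau}/Z$. The lemma follows because $16N^3\le e^L$. ∎

We next bound the lengths of the repairs.

**Lemma 5.** *(a) Every $y\in Y_j$ has $\ell(y)\le4\kappa_0+2$.*

*(b) For even $h>5000$, the number of $y\in Y_j$ with $\ell(y)>24h$ is at most*

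$$3\,e^{(2h+1)L}\,2^{-\lfloor h^2/5000\rfloor}\,|I|.$$

*Proof.* Take a shortest path from $w$ to $j$. Its interior rows and columns have their prescribed sums in $y$. Suppose that an interior row $i$ precedes an interior row $i'$ and that $r_i=r_{i'}$. These rows have the same bounds in $Q$. If they were equal in $y$, there would be an arc from $i$ to the successor of $i'$, which is impossible. So $y_{ip}<y_{i'p}$ for some column $p$, and $i\to p\to i'$ is a path in $D(y)$.

Interior rows with equal sums are therefore at distance two, and at most two of them share a sum. The same argument applies to columns. This proves (a).

For (b), consider the vertices in positions $3,6,\dots,24h$ along the path. They comprise $4h$ rows with distinct sums and $4h$ columns with distinct sums. Select $h$ of these rows and $h$ of these columns, all with sums at least $3h$, and list them in path order. There are at most $e^{2hL}$ possible lists.

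Fix $w$ and the list. Let $Y$ be the set of matrices that give rise to them, and let $F$ be the set of all nonnegative integer matrices with $\partial y=b+\delta_j-\delta_w$. Adding or moving one unit maps $F$ into $I$ at most $m$-to-one. As $m(m+n)\le e^L$, it suffices to prove

$$|Y|\le3\cdot2^{-\lfloor h^2/5000\rfloor}|F|.\tag{5}$$

The absence of shortcuts gives two facts.

(i) All $y\in Y$ agree on the $h\times h$ block where the selected rows and columns meet. Indeed, a cell of this block is at its upper bound if its row precedes its column, and at its lower bound otherwise.

(ii) A matrix $y\in Y$ is determined by its entries outside the selected rows. Indeed, if the selected row $i$ precedes the selected row $i'$, no column $p$ has both $y_{ip}$ below its upper bound and $y_{i'p}$ above its lower bound. So the selected cells of each column are filled in order, and their sum determines them. Similarly, $y$ is determined by its entries outside the selected columns.

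We cover $Y$ by three sets. Regard an entry $y_{ip}$ as that many units.

*First set: the selected rows have at least $h^2/1000$ nonzero cells.* A *switch* takes two units in different selected rows and different columns, and exchanges their columns. We choose $\lfloor h^2/5000\rfloor$ switches on disjoint pairs of units, each changing a cell that no earlier switch touches.

At every stage, more than $h$ nonzero cells of the selected rows are untouched, so two of them lie in different columns. The other selected rows hold at least $3h(h-2)$ units, so one of those units is unused. It can be switched with a unit from at least one of the two cells. Thus the choice can be completed.

The switches are linearly independent, so their subsets produce $2^{\lfloor h^2/5000\rfloor}$ distinct elements of $F$. By (ii), different matrices $y$ produce disjoint families. This set therefore has size at most $2^{-\lfloor h^2/5000\rfloor}|F|$.

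*Second set: the selected columns have at least $h^2/1000$ nonzero cells.* The same bound holds by symmetry.

*Third set: all other $y\in Y$.* Choose $h/2$ selected rows and $h/2$ selected columns, each with at most $h$ nonzero cells. Let $U$ be any of the $2^{h^2/4}$ zero-one matrices supported where they meet.

Let each nonzero cell $e$ offer $\lfloor(y_e-1)/2\rfloor$ units to its row and as many other units to its column. Every chosen row or column is offered at least $(3h-2h)/2=h/2$ units. Remove from it as many offered units as its sum in $U$. List the two kinds of removed units lexicographically. Let $p_1,p_2,\dots$ be the columns of the units removed for rows, and let $q_1,q_2,\dots$ be the rows of those removed for columns. Add a unit at each cell $(q_a,p_a)$, and add $U$. The result $\tilde y$ lies in $F$.

We bound the number of pairs $(y,U)$ that give the same $\tilde y$. In the union of the selected rows and columns, $\tilde y$ has at most $h^2$ nonzero cells. They include all the nonzero cells of $y$ there, which number fewer than $h^2/500$. So the latter can be specified in at most

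$$\sum_{a\le h^2/500}\binom{h^2}{a}\le2^{h^2/24}$$

ways. If there are $a$ of them, the numbers of units of each kind removed from them can be specified in at most $\binom{h^2/4+a}{a}\le2^{h^2/24}$ ways. These data and $\tilde y$ determine $y+U$, and then (i) determines $y$ and $U$. Each $\tilde y$ thus arises at most $2^{h^2/8}$ times, and the third set has size at most $2^{-h^2/8}|F|$. This proves (5). ∎

We can now finish the proof of the theorem. Let $k$ be a positive integer, to be specified shortly. Take $\lambda$ to be the infimum of the parameters for which

$$\mu\bigl(\lambda(t-\chi^2)>(k+2)L\bigr)\ge\tfrac12.$$

The left side is zero for small $\lambda$ and tends to one as $\lambda\to\infty$, so $0<\lambda<\infty$. It is lower semicontinuous in $\lambda$, and becomes upper semicontinuous if $>$ is replaced by $\ge$. Hence $\tau=\lambda t-(k+2)L$ satisfies the hypothesis of Lemma 4. We obtain at least $M(\lambda)e^{-(k+5)L}$ matrices in some $Y_j$ with $E\le\tau+L$.

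Suppose that at least half of them have $\ell(y)\le k$. Repair each of these along a shortest path. The result is a table with $E\le\tau+(k+1)L<\lambda t$, so it belongs to $S$. The table and the path determine $y$, and at most $e^{kL}$ paths of length at most $k$ end at $j$. Therefore

$$M(\lambda)\le2e^{(2k+5)L}|S|.\tag{6}$$

By Lemma 5(a), we may take $k=4\kappa_0+2$. This gives $\inf M\le N^{O(\kappa_0)}|S|$.

Next put $H=\log(1/T)$. If $H\le\log^2N$, then $M(0)=e^H|S|\le N^{\sqrt H}|S|$. Otherwise $L=O(\sqrt H)$, and there is an even $h>5000$ with $h=O(\sqrt H)$ and

$$2^{\lfloor h^2/5000\rfloor}\ge6\,e^{H+(26h+6)L}.$$

Take $k=24h$. By Lemma 5(b), the number of $y\in Y_j$ with $\ell(y)>k$ is at most

$$\tfrac12|S|e^{-(k+5)L}\le\tfrac12M(\lambda)e^{-(k+5)L}.$$

So (6) applies again, and $\inf M\le N^{O(\sqrt H)}|S|$. The running time now follows from Lemma 1. ∎

The first stage of Algorithm A always takes polynomial time, and $M_a/|I|$ is within a factor $N^{O(\kappa)}$ of $T$. This gives the third consequence in Section 1.3.

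The inequalities in Theorem 2 used only that the statistic is a sum of convex functions of the entries, each depending on its cell only through $r_i$ and $c_j$. They therefore hold for the likelihood-ratio statistic as well.

## 4. LIMITATIONS

A polynomial bound for all tables would have a consequence outside statistics. Deciding whether a graph has a perfect matching with exactly $K$ red edges is the exact matching problem of Papadimitriou and Yannakakis [12]. Such a matching can be found in randomized polynomial time [10], but that algorithm does not count them.

**Theorem 6.** *Suppose that $T(X)$ can be estimated within a factor $1\pm\epsilon$, for every table $X$, in randomized time polynomial in $N$ and $1/\epsilon$. Then there is an FPRAS for the number of perfect matchings with exactly $K$ red edges in a bipartite graph with red and blue edges.*

*Proof.* Let the graph have $k_0$ vertices on each side, and let $n_K$ be the desired number. Use [10] to find one such matching. If none is found, output zero.

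*Step 1: an inequality on costs.* Give red edges cost 1 and blue edges cost 0. To *amplify* an edge, replace it by a path of length $2d+1$ whose first edge carries the cost. Then add a parallel path of length three to each of the other $d$ odd-numbered edges. There are now $2^d$ ways to use the original edge and one way to omit it.

Amplify every red edge. Add a separate 4-cycle in which one edge costs $1/2$ and the others cost 0, and amplify an edge adjacent to the costly one. The numbers of perfect matchings of cost at most $K$, and of cost at most $K+1/2$, both lie between

$$2^{d(K+1)}n_K\quad\text{and}\quad2^{d(K+1)}\bigl(n_K+2^{1-d}k_0!\bigr).\tag{7}$$

Choose $d$ so that $2^{1-d}k_0!\le\epsilon/10$. We know a matching of cost $K+1/2$.

Finally, replace each vertex of degree $s>3$ by a cost-free path on $2s-1$ vertices, attaching its edges to the odd-numbered vertices. This preserves perfect matchings and their costs. The graph now has maximum degree three, and $k$ vertices on each side, say. Below, "polynomial" means polynomial in $k$.

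*Step 2: a cost matrix of bounded rank.* For each left vertex $i$, take a polynomial $P_i$ of degree at most two whose value at each neighbor $j$ is the cost of $ij$. Round its coefficients to multiples of $1/(300k^3)$, and put

$$C_{ij}=P_i(j)+\Gamma\prod_{l\sim i}(j-l)^2.$$

For a suitable polynomially bounded integer $\Gamma$, this is within $1/(100k)$ of the cost on edges, and is at least $2k$ on nonedges. Expanding in powers of $j$ writes $C$ as a sum of seven matrices of rank one. Subtract its mean from each of the fourteen factors. The resulting matrix $\bar C$ has zero row and column sums, and $\langle\bar C,Y\rangle-\langle C,Y\rangle$ is the same for all permutation matrices $Y$.

Choose $\eta$, the reciprocal of a polynomially bounded integer, with $\eta|\bar C_{ij}|\le1/(8k)$ for all $i,j$. The matrix $D_{ij}=1/k-\eta\bar C_{ij}$ has unit row and column sums. Moreover,

$$D_{ij}\equiv\frac1R\sum_{a=0}^7p_a(i)q_a(j)\pmod1,$$

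where $R$ is a polynomially bounded positive integer and $p_a,q_a$ are polynomially bounded integer vectors with sum zero. The term $1/k$ is represented here using the vector $(1,\dots,1,1-k)$.

*Step 3: the row and column sums.* Let $B$ be a large multiple of $R$, and set

$$N=k^2RB^9,\qquad r_i=\frac Nk+kB\sum_ap_a(i)B^a,\qquad c_j=\frac Nk+kB\sum_aq_a(j)B^{7-a}.$$

Modulo 1, the number $r_ic_j/N$ equals $\sum_{a,a'}p_a(i)q_{a'}(j)B^{a-a'}/R$. The terms with $a>a'$ are integers, and those with $a<a'$ are small. So, for an integer matrix $A$ and some $\xi\le k^{O(1)}/B$,

$$\frac{r_ic_j}N=A_{ij}+D_{ij}\pm\xi,\qquad\frac{r_ic_j}N=(1\pm\xi)\frac N{k^2}.\tag{8}$$

For large $B$, the matrix $A$ is positive, with row sums $r_i-1$ and column sums $c_j-1$. Every table is thus $A+Y$ for an integer matrix $Y$ with unit row and column sums, and every permutation matrix occurs. In the Euclidean norm,

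$$\|Y-D\|^2=\|Y\|^2+2\eta\langle\bar C,Y\rangle+\|D\|^2-2.$$

The first two terms sum to at most $k+1/4$ if $Y$ is a permutation matrix. Otherwise $Y$ has a negative entry, so $\|Y\|^2\ge k+2$, and they sum to at least $(1-1/(4k))\|Y\|^2\ge k+1$.

By (8), $\sqrt{N\chi^2(A+Y)}/k=(1+O(\xi))\|Y-D\|+O(k\xi)$. A polynomially large $B$ therefore ensures two things. The statistic $\chi^2$ ranks all permutation matrices below all other $Y$. It also orders two permutation matrices by $\langle C,Y\rangle$ whenever these values differ by at least $1/4$.

Let $X$ be the table of our matching of cost $K+1/2$. Then $T(X)|I|$ lies in the range (7). Since $N$ is polynomial and $|I|$ has an FPRAS, we can estimate $n_K$ as required. ∎

The same construction shows that Theorem 2 is nearly sharp. Apply Steps 2 and 3 to a 4-cycle with one amplified edge of cost 1. There is one perfect matching of cost 0, and there are $2^d$ of cost 1. Place $t$ midway between the two levels. Then $|S|=1$, while

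$$\inf_{\lambda\ge0}M(\lambda)\ge\inf_{z\ge0}\bigl(e^{z/3}+2^de^{-2z/3}\bigr)\ge2^{d/3}.$$

Here $\kappa=O(d)$ and $N=d^{O(1)}$. Thus the logarithm of the Chernoff bound's overestimate, which is always $O(\kappa\log N)$, can be $\Omega(\kappa)$.

## REFERENCES

[1] X. Chen and K. Liu, An FPRAS for counting common bases of two matroids, arXiv:2610.06724, 2026.

[2] P. Csikvári and A. Imolay, Covers, orientations and factors, Electron J Combin 27 (2020).

[3] P. Diaconis and B. Efron, Testing for independence in a two-way table: new interpretations of the chi-square statistic, Ann Stat 13 (1985), 845–913.

[4] M. E. Dyer, R. Kannan, and J. Mount, Sampling contingency tables, Random Struct Alg 10 (1997), 487–506.

[5] T. Feder and M. Mihail, Balanced matroids, Proc ACM Symp Theory Comput, 1992, 26–38.

[6] M. R. Jerrum and A. J. Sinclair, Approximating the permanent, SIAM J Comput 18 (1989), 1149–1178.

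[7] M. R. Jerrum, L. G. Valiant, and V. V. Vazirani, Random generation of combinatorial structures from a uniform distribution, Theoret Comput Sci 43 (1986), 169–188.

[8] J. Leake and M. Mohammadi Yekta, Log-concavity and approximate counting for totally unimodular polytopes, arXiv:2609.39917, 2026.

[9] B. J. Morris, Improved bounds for sampling contingency tables, Random Struct Alg 21 (2002), 135–146.

[10] K. Mulmuley, U. V. Vazirani, and V. V. Vazirani, Matching is as easy as matrix inversion, Combinatorica 7 (1987), 105–113.

[11] OpenAI, Exact uniform sampling of contingency tables with arbitrary margins, preprint, github.com/openai/math, 2026.

[12] C. H. Papadimitriou and M. Yannakakis, The complexity of restricted spanning tree problems, J ACM 29 (1982), 285–309.
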